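# The Price of Sparsity in Static State Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the loss in linear quadratic performance caused by making a time-invariant state feedback gain sparse. Consider any discrete-time plant with $n$ states, at most $n$ inputs, an input matrix of norm at most one, and optimal cost at most $\gamma$ from every unit initial state. Let $k\ge2$ and $n\ge(k\gamma)^{Ck}$, where $C$ is an absolute constant. Then a randomized choice of constraints, followed by one convex program, yields a stabilizing gain with at most $n^2/k$ nonzero entries and cost at most $(k\gamma)^{Ck}$. This cost does not depend on $n$, and the plant may be dense and unstable. The exponent must grow linearly in $k$.

We determine the exponent exactly, with high probability, for large plants with identity input matrix whose state matrix carries a Gaussian perturbation of fixed relative size. If a fixed fraction $p$ of the entries may be nonzero and $1/p$ is not an integer, the optimal cost per state is, up to constant factors, the unconstrained optimum raised to the power $\lceil1/p\rceil$. A convex program attains this order. When the perturbation is large enough, its solution is also within a factor $1+\varepsilon$ of the sparsest gain that performs as well.

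## I. INTRODUCTION

The linear quadratic regulator (LQR) is easy to compute, but its gain is usually dense, and each nonzero entry is a link from a sensor to an actuator. Restricting the links makes synthesis difficult. Stabilization with a prescribed pattern includes static output feedback, which is NP-hard [Löf26], [ACNT26]. The usual approach is to add a sparsity penalty to the nonconvex cost and optimize locally [FLJ11], [LFJ13], [WK13]. It gives no guarantee on the number of links needed for a given cost.

Dvijotham, Theodorou, Todorov and Fazel [DTTF13] introduced a modified finite-horizon objective that is convex in the gains, and related surrogates were developed in [DTF15]. Among the questions left in [DTTF13] is when convex programming can be guaranteed to find the sparsest controllers.

Existing guarantees use special structure. For plants with local couplings, the optimal gain decays with distance and can be truncated [MJ08], [SLQ+23]. Consensus networks can be sparsified spectrally [SM18]. Under quadratic invariance, [MC16] gives conditions under which regularization identifies the architecture of a dynamic controller. Selecting whole actuators admits convex formulations [PKS13], [DJL14], and sparse time-varying actuator schedules can approximate the controllability Gramian [SOJ21]. In the other direction, [PZB14] shows that steering a network with few actuators can require exponential energy. These results do not say what a given number of arbitrarily placed static links can achieve on an unstructured plant.

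We study this question for the unmodified infinite-horizon cost. Roughly, keeping $n^2/k$ links raises the cost to a power proportional to $k$, whatever the dimension.

- Theorem 1 proves the upper bound $(k\gamma)^{Ck}$ for every sufficiently large plant, normalized as in the abstract.
- Theorem 2 gives an explicit design with the sharp exponent when the input matrix is the identity.
- Theorems 3 and 4 give lower bounds for randomly perturbed plants. They hold for all patterns and all time-invariant gains at once.
- Corollary 1 concludes that, for large, strongly perturbed plants with identity input matrix, a convex program finds an almost sparsest gain.

To our knowledge, no dimension-free guarantee of this kind was known for static gains on general plants.

Section II defines the problem and the convex program. Section III contains the main theorems, and Section IV draws consequences from them. Sections V and VI describe the algorithm and an example, and Section VII lists open questions. The technical lemmas are proved in the Appendix.

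## II. PROBLEM FORMULATION

### A. Notation

We write $|x|$ for the Euclidean norm and $|x|_P=(x^TPx)^{1/2}$. The operator norm, Frobenius norm, spectral radius and number of nonzero entries of $M$ are $\|M\|$, $\|M\|_F$, $\rho(M)$ and $\mathrm{nnz}(M)$. Its $j$-th largest singular value is $\sigma_j(M)$, taken to be zero when $j$ exceeds the rank. The orthogonal projector onto a subspace $V$ is $\Pi_V$. The symbol $\Xi$ always denotes an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries.

### B. Problem

The plant and controller are
$$x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad u_t=Kx_t,$$
with $x_t\in\mathbf R^n$ and $u_t\in\mathbf R^m$. **Throughout, $m\le n$ and $\|B\|\le1$.** If $F=A+BK$ satisfies $\rho(F)<1$, let $P_K$ solve
$$P_K=I+K^TK+F^TP_KF. \tag{1}$$
We use two costs,
$$J(K)=\tfrac1n\operatorname{tr}P_K,\qquad \Gamma(K)=\|P_K\|,$$
and set both to $+\infty$ if $\rho(F)\ge1$.

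The first is the stationary value of $\mathbb E(|x_t|^2+|u_t|^2)/n$ under unit white noise. The second is the largest value of $\sum_t(|x_t|^2+|u_t|^2)$ over unit initial states when $\omega=0$. We have $1\le J\le\Gamma$. The LQR gain $K^*$ minimizes both, with values $J^*$ and $\Gamma^*$. The sparse design problem is to minimize the cost subject to $\mathrm{nnz}(K)\le s$.

Suppose that $\Gamma(K)\le\gamma$, and write $P=P_K$. Equation (1) and the inequality $|Ax|\le|Fx|+|Kx|$ give
$$\|K\|\le\sqrt\gamma,\qquad \|A\|\le2\sqrt\gamma,\qquad P\succeq\tfrac12A^TA. \tag{2}$$
Since $F^TPF\preceq(1-1/\gamma)P$ and $I\preceq P\preceq\gamma I$, every matrix $\Delta$ satisfies
$$|(F+\Delta)x|_P\le\Big(1-\frac1{2\gamma}+\sqrt\gamma\,\|\Delta\|\Big)|x|_P. \tag{3}$$

### C. A Convex Class of Designs

Fix $W\in\mathbf R^{m\times n}$ and a set $S$ of actuators. Require the rows of $K$ outside $S$ to equal those of $W$, and leave the rows in $S$ free. With the standard substitution $K=YX^{-1}$, minimizing $J$ becomes the convex program
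$$
\begin{aligned}
\underset{X\succ0,\;Y}{\text{Minimize}}\quad&\operatorname{tr}X+\operatorname{tr}(YX^{-1}Y^T)\\
\text{subject to}\quad&X\succeq I+(AX+BY)X^{-1}(AX+BY)^T,\\
&\text{the rows of }Y-WX\text{ outside }S\text{ vanish.}
\end{aligned}\tag{4}
$$
Denote the resulting gain by $K(W,S)$. It has at most $\mathrm{nnz}(W)+n|S|$ nonzero entries.

**Lemma 1:** Suppose that, with $\omega=0$, every $x_0$ admits inputs $u_t=Wx_t+v_t$, with $v_t$ supported on $S$, such that $\sum_t(|x_t|^2+|u_t|^2)\le\gamma'|x_0|^2$. Then (4) has a solution and $\Gamma(K(W,S))\le\gamma'$.

*Proof:* With the entries of $v_t$ in $S$ as inputs, this is an unconstrained LQR problem with positive definite stage cost. Its value is finite, so one stabilizing static gain is optimal from every initial state. This gain minimizes $P_K$ in the semidefinite order over the permitted gains, and hence solves (4). ∎

### D. Interpretation of the Model

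The identity weights and the bound on $B$ are normalizations. Weights with eigenvalues in $[1/\beta,\beta]$, or an input matrix of norm at most $\beta$, change the costs by factors depending only on $\beta$. We do not assume that $A$ or $B$ is sparse, that $A$ is stable, or that $B$ is well conditioned.

In our designs a small set $S$ of actuators reads the whole state. The other actuators act as relays. Their sparse gains $W$ spread the influence of $S$ through the plant, and the time this takes determines the cost.

## III. MAIN TECHNICAL RESULTS

### A. Sparse Gains for General Plants

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $k\ge2$ be an integer, let $\Gamma^*\le\gamma$, and let $n\ge(k\gamma)^{Ck}$. The randomized construction below produces $W$ and $S$ such that, with probability at least $1/2$, the gain $K=K(W,S)$ satisfies
$$\mathrm{nnz}(K)\le n^2/k,\qquad \Gamma(K)\le(k\gamma)^{Ck}.$$

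*Proof:* Set
$$\Lambda=k\gamma,\quad a=32\Lambda,\quad L=500k,\quad r=\Big\lfloor\frac n{400k}\Big\rfloor,\quad \tau=a^{-4},\quad \mu=a^{22L+10}.$$
For $C$ large, $n/r\le L\le a^2$. All constants in $O(\cdot)$ are absolute.

We use Lemma 2 of the Appendix in the following form. If $V\subseteq\mathbf R^m$ has dimension at most $d$, where $d\ge r$, there is a matrix $\Phi$ with at most $4d$ nonzero rows such that
$$\Pi_V\Phi=\Pi_V,\qquad 1+\|\Phi\|\le3+\sqrt L\le a. \tag{5}$$

*Step 1: Initial actuators.* If $\sigma_{4r}(B)<a^{-5}$, let $D_0=0\in\mathbf R^{m\times r}$. Otherwise let the columns of $V_0$ be the first $r$ right singular vectors of $B$. Apply (5) to their span to get $\Phi_0$, and let $D_0=\Phi_0V_0$.

Put $G=BD_0$. In both cases $D_0$ has at most $4r$ nonzero rows, and $\|G\|\le\|D_0\|\le a$. In the second case $B$ maps the span of $V_0$ and its orthogonal complement to orthogonal subspaces. Hence $|Gz|\ge|BV_0z|\ge a^{-5}|z|$.

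*Step 2: Random links.* Let the entries of $W$ be independent. Each takes the two values $\pm\sqrt{4k/n}$ with probability $1/(8k)$ each, and is zero otherwise. Thus each has mean zero and variance $1/n$.

For unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(y^TWx>t)\le e^{-t^2n/(8k)}$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives
$$\mathbb P\big(\|W\|>14\sqrt k\,t\big)\le e^{-t^2n},\qquad t\ge1. \tag{6}$$
Define
$$
\begin{gathered}
F=A+BW,\qquad \mathcal C=[G,FG,\dots,F^{L-1}G],\\
Z=B^T(I+\mu\,\mathcal C\mathcal C^T)^{-1}B,\qquad \Psi(W)=\operatorname{tr}\big(Z(\tau^2I+Z)^{-1}\big).
\end{gathered}\tag{7}
$$
The quantity $\Psi$ is a smooth count of the input directions whose effect cannot be reproduced cheaply through $G$. Lemma 3 shows that $\mathbb E\Psi(W)\le8r$.

By Markov's inequality, Chebyshev's inequality and (6), with probability at least $1/2$ we have
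$$\Psi(W)\le20r,\qquad \mathrm{nnz}(W)\le\frac{n^2}{2k},\qquad \|W\|\le14\sqrt k.$$
Fix such a $W$. By (2), $\|F\|\le a$ and $\|K^*-W\|\le a$.

*Step 3: The remaining directions.* Let $V$ be spanned by the eigenvectors of $Z$ with eigenvalues above $\tau^2$. Each contributes at least $1/2$ to $\Psi$, so $\dim V\le40r$. Choose $\Phi$ as in (5) with $d=40r$. Let $S$ consist of the indices of the nonzero rows of $D_0$ and $\Phi$. Then $|S|\le164r$, so
$$\mathrm{nnz}(W)+n|S|\le n^2/k.$$

Put $E_0=(I+\mu\,\mathcal C\mathcal C^T)^{-1}B$ and $N_0=\mu\,\mathcal C^TE_0$. Then
$$B=\mathcal CN_0+E_0,\qquad Z=E_0^TE_0+\mu^{-1}N_0^TN_0\preceq I.$$
Thus $\|N_0\|\le\sqrt\mu$, and $|E_0z|\le\tau|z|$ for $z\perp V$. The range of $I-\Phi$ is orthogonal to $V$. With $X=N_0(I-\Phi)$ and $E=E_0(I-\Phi)$, we obtain
$$B=B\Phi+\sum_{j=0}^{L-1}F^jGX_j+E,\qquad \|X\|\le a\sqrt\mu,\qquad \|E\|\le a^{-3}, \tag{8}$$
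where $X_0,\dots,X_{L-1}$ are the $r\times m$ blocks of $X$.

*Step 4: A trajectory of bounded cost.* Given $x_0$, define a reference trajectory by $y_0=x_0$ and
$$y_{t+1}=Fy_t+(B-E)q_t,\qquad q_t=\begin{cases}0,&t<L,\\(K^*-W)y_t,&t\ge L.\end{cases}$$
For $t\le L$ we have $|y_t|\le a^L|x_0|$. From time $L$ onward, the transition matrix is $A+BK^*-E(K^*-W)$, and
$$\|E(K^*-W)\|\le a^{-2}\le\frac1{4\gamma^{3/2}}.$$
By (3), this matrix contracts the $P_{K^*}$-norm by the factor $1-1/(4\gamma)$. Hence $y$ and $q$ have $\ell_2$ norms at most $\Lambda^{O(k)}|x_0|$.

To realize the term $F^jGX_jq_t$ in (8), we apply the corresponding input $j$ steps early. Let
$$v_t=\Phi q_t+D_0\sum_{j=0}^{L-1}X_jq_{t+j},\qquad e_t=\sum_{j=1}^{L-1}\sum_{i=0}^{j-1}F^iGX_jq_{t+j-1-i}.$$
Each $v_t$ is supported on $S$, and $e_0=0$. Telescoping gives
$$e_{t+1}-Fe_t=\sum_{j=0}^{L-1}\big(GX_jq_{t+j}-F^jGX_jq_t\big).$$
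By (8), the sequence $x_t=y_t+e_t$ therefore satisfies $x_{t+1}=Fx_t+Bv_t$.

The sequences $e$ and $v$ are sums of at most $L^2$ shifts of $q$, multiplied by matrices of norm $\Lambda^{O(k)}$. So the input $u_t=Wx_t+v_t$ has total cost at most $\Lambda^{O(k)}|x_0|^2$. Lemma 1 completes the proof. ∎

### B. Fully Actuated Plants

When $B=I$, one fixed pattern works for every $A$, and no lower bound on $n$ is needed.

**Theorem 2:** Let $B=I$, let $k\ge1$ be an integer, and put $a=\max(1,\|A\|)$ and $r=\lceil n/k\rceil$. Let $T$ be the shift with $Te_i=e_{i+r}$ for $i+r\le n$ and $Te_i=0$ otherwise. Then
$$\widehat K=K\big(4k^{3/2}a\,T,\ \{1,\dots,r\}\big)$$
satisfies
$$\mathrm{nnz}(\widehat K)\le\frac{n^2}k+2n,\qquad \Gamma(\widehat K)\le117k^2\,(16k^3a^2)^k.$$

*Proof:* The number of nonzero entries is at most $n+rn$, which gives the first bound.

Put $\alpha=4k^{3/2}a$, $N=T+A/\alpha$ and $D=[e_1,\dots,e_r]$. For $j\le k$,
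$$\|N^j\|\le e^{1/4},\qquad \|N^j-T^j\|\le\Big(1+\frac1{4k^{3/2}}\Big)^k-1\le\frac1{2\sqrt k}.$$
The matrix $[D,TD,\dots,T^{k-1}D]$ has orthonormal rows. Hence $[D,ND,\dots,N^{k-1}D]$ has $n$-th singular value at least $1/2$.

It follows that the system $z_{t+1}=Nz_t+Dw_t$ can be steered from any unit vector $z_0$ to $z_k=0$ with $\sum_t|w_t|^2\le9$. Along this trajectory, $|z_t|\le e^{1/4}(1+3\sqrt k)\le6\sqrt k$.

Now set $x_t=\alpha^tz_t$ and $u_t=\alpha Tx_t+\alpha^{t+1}Dw_t$ for $t<k$, and set both to zero afterwards. This is a trajectory of the plant, with $|u_t|\le9\sqrt k\,\alpha^{t+1}$. Its cost is at most $117k^2\alpha^{2k}$, and Lemma 1 applies. ∎

### C. Lower Bounds

In the next two theorems, $A_0$ and $B$ are arbitrary and deterministic. The pattern and the gain may both depend on the realized plant, and the entries of the gain may be arbitrarily large.

**Theorem 3:** Let $k\ge2$ be an integer and let $0<p<1/(k-1)$. There are $c>0$ and $n_0$, depending only on $k$ and $p$, with the following property. If $n\ge n_0$, $g>0$ and $A=A_0+g\Xi$, then with probability at least $1-e^{-n^2}$,
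$$J(K)\ge c\,g^{2k}\qquad\text{for every }K\text{ with }\mathrm{nnz}(K)\le pn^2.$$

*Proof:* We show that a cheap sparse gain would place $A$ near a set of low dimension. Choose $\delta\in(0,1/2)$ with
$$\frac{(1-2\delta)^2}{k-1}-p\ge\delta^2.$$
Consider two families of polynomial maps into $\mathbf R^{n\times n}$. In both, $\Theta$ is a fixed permutation matrix.

(i) With $\ell=\lceil\delta n\rceil$, take $(X,Y)\mapsto\Theta\begin{bmatrix}I\\X\end{bmatrix}Y$, where $X$ is $\ell\times(n-\ell)$ and $Y$ is $(n-\ell)\times n$. These maps have $n^2-\ell^2$ variables. Their images cover the matrices of rank at most $n-\ell$.

(ii) Fix a support for $K$ of size at most $pn^2$. Fix block sizes $d_0,\dots,d_k\ge0$ with sum $n$ and with $d_1+\dots+d_{k-1}\ge(1-2\delta)n$. Take
$$(H,U,K)\mapsto\Theta HUH^{-1}\Theta^T-BK.$$
Here $H$ is block lower triangular with identity diagonal blocks. The matrix $U$ is block upper triangular, and its diagonal blocks $1,\dots,k-1$ are zero. Since $H^{-1}=\sum_{j=0}^k(I-H)^j$, the degree is at most $k+2$. By Cauchy–Schwarz, the number of variables is at most
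$$n^2-\sum_{j=1}^{k-1}d_j^2+pn^2\le(1-\delta^2)n^2.$$

For large $n$ there are at most $4^{n^2}$ maps in all. Choose an integer $Q\ge2$ with $4000(k+2)Q^{-\delta^2}\le e^{-1}$, and put $b=g/Q$. By Lemma 4, with probability at least $1-e^{-n^2}$, no point in any of these images is within Frobenius distance $b\sqrt n$ of $A$. Assume this event.

We claim that $J(K)\ge\delta b^{2k}/2$ whenever $\mathrm{nnz}(K)\le pn^2$. Since $J\ge1$, we may assume that $b>1$ and that $K$ is stabilizing. Sort the eigenvalues $\lambda_i$ of $P=P_K$ in increasing order. Divide them into groups $0,\dots,k$ at the thresholds
$$\tfrac12b^2,\ \tfrac12b^4,\ \dots,\ \tfrac12b^{2k},$$
and let $d_0,\dots,d_k$ be the group sizes.

If $d_0\ge\delta n$, then (2) shows that $A$ has at least $\ell$ singular values that are at most $b$. It is then within $b\sqrt n$ of an image in (i). Hence $d_0<\delta n$.

By (1), $M=P^{1/2}FP^{-1/2}$ is a contraction, where $F=A+BK$. In an orthonormal eigenbasis of $P$,
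$$F_{ij}=\sqrt{\lambda_j/\lambda_i}\;M_{ij}.$$
Thus $|F_{ij}|\le b|M_{ij}|$ below the block diagonal and in the diagonal blocks $1,\dots,k-1$. Setting these entries to zero changes $F$ by at most $b\|M\|_F\le b\sqrt n$ in Frobenius norm.

The resulting matrix is $OU'O^{-1}$, where $O$ is orthogonal and $U'$ has the shape required of $U$ in (ii). Gaussian elimination gives $O=\Theta HR$, with $H$ as in (ii) and $R$ invertible and block upper triangular. The matrix $U=RU'R^{-1}$ has the same shape as $U'$. So $A$ is within $b\sqrt n$ of $\Theta HUH^{-1}\Theta^T-BK$.

By our assumption, this forces $d_1+\dots+d_{k-1}<(1-2\delta)n$. Therefore $d_k>\delta n$, and $J(K)\ge\delta b^{2k}/2$. ∎

Theorem 3 identifies the exponent for large $g$. The next result shows that exponential growth in $n^2/s$ already occurs for every $g>1$.

**Theorem 4:** Let $g>1$, $c_g=\frac15(1-1/g)^2\log g$ and $A=A_0+g\Xi$. For $n\ge n_0(g)$, with probability at least $1-n^2e^{-c_gn^2/2}$, the following holds for all integers $1\le s\le n^2$:
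$$\Gamma(K)\ge\frac{\sqrt s}{4n}\exp\Big(\frac{c_gn^2}{4s}\Big)\qquad\text{for every }K\text{ with }\mathrm{nnz}(K)\le s.$$

*Proof:* Fix $s$ and let $\gamma$ be the right-hand side. We may assume $\gamma\ge1$.

The gains with $\mathrm{nnz}(K)\le s$ lie in at most $(en^2/s)^s$ coordinate subspaces of dimension at most $s$. In each, take a net of the operator norm ball of radius $\sqrt\gamma$, with precision $1/(2\gamma^{3/2})$. By volume comparison, $(5\gamma^2)^s$ points suffice.

If $\Gamma(K)\le\gamma$, then (2) and (3) give a net point $K'$ with $\rho(A+BK')\le1$. For each fixed $K'$, Lemma 5 bounds the probability of this by $e^{-c_gn^2}$. The total probability is at most
$$(5e\gamma^2n^2/s)^se^{-c_gn^2}\le e^{-c_gn^2/2}.$$
Summing over $s$ finishes the proof. ∎

### D. Discussion

Theorem 1 is a sparse, quantitative relative of Heymann's lemma [Hey68], which uses preliminary feedback to make a plant controllable from fewer inputs. That lemma gives no bound on the resulting cost. The conditioning of random block Krylov matrices also appears in [PV21]. Here we need to control only most directions, because Step 3 repairs the rest with a few more actuators. This is why a comparison of expectations is enough to pass from dense to sparse random links.

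The parameter count in Theorem 3 is modeled on Valiant's argument that generic matrices are rigid [Val77]. The link to control is that a bound on the Lyapunov matrix forces the closed loop to be nearly block triangular, with few blocks.

Theorem 3 with $p=1/k$ shows that the exponent of $\gamma$ in Theorem 1 cannot be less than $k$. Indeed, for $A=g\Xi$, $B=I$ and $g\ge1$, the gain $K=-A$ gives $\Gamma^*=O(g^2)$ with high probability. For these plants and fixed $g>1$, Theorems 2 and 4 also determine the logarithm of the best $\Gamma$ up to a factor $O(\log(n^2/s))$. This holds from $s=4n$ up to a small constant multiple of $n^2$.

## IV. APPLICATIONS

### A. When Convex Design Is Almost Sparsest

**Corollary 1:** Fix an integer $k\ge2$, a number $\beta\ge0$ and $\varepsilon\in(0,1)$. Let $B=I$ and $A=A_0+g\Xi$, where $g>0$ and $\|A_0\|\le\beta g$. Put $\bar g=\max(1,g)$, and let $\widehat K$ be the gain of Theorem 2. There are positive constants $c,C,g_0,n_0$, depending only on $k,\beta,\varepsilon$, such that for $n\ge n_0$ the following hold with probability at least $1-2e^{-n/2}$.

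(a) $c\bar g^2\le J^*\le\Gamma^*\le C\bar g^2$, and $J(\widehat K)\le\Gamma(\widehat K)\le C\bar g^{2k}$.

(b) Every $K$ with $\mathrm{nnz}(K)\le(1-\varepsilon)n^2/(k-1)$ has $J(K)\ge c\bar g^{2k}$.

(c) If $g\ge g_0$, every $K$ with $J(K)\le J(\widehat K)$ has $\mathrm{nnz}(\widehat K)\le(1+\varepsilon)\,\mathrm{nnz}(K)$.

*Proof:* The standard Gaussian norm bound gives $\|\Xi\|\le3$ except with probability $e^{-n/2}$. The upper bounds in (a) then follow from the gain $K=-A$ and from Theorem 2.

Bounding the Gaussian density by its maximum gives $\mathbb P(\|A\|_F^2\le g^2n/4)\le(e/4)^{n^2/2}$. Together with (2) and $J\ge1$, this proves the lower bound in (a). Part (b) follows from Theorem 3 and $J\ge1$.

For (c), apply Theorem 3 with $k+1$ in place of $k$ and $p=1/((1+\varepsilon/2)k)$. Every gain with at most $pn^2$ nonzero entries costs at least $c'g^{2k+2}$, which exceeds $J(\widehat K)$ for large $g$. Finally, $n^2/k+2n\le(1+\varepsilon)pn^2$ for large $n$. ∎

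Suppose that $p\in(0,1)$ and $1/p$ is not an integer. Take $k=\lceil1/p\rceil$ and $\varepsilon$ small. For large $n$ the gain $\widehat K$ has at most $pn^2$ nonzero entries, so for these plants, with high probability,
$$\min_{\mathrm{nnz}(K)\le pn^2}J(K)\ \asymp\ (J^*)^{\lceil1/p\rceil}.$$
The implied constants depend only on $p$ and $\beta$. Thus the convex program approximates the best gain over all patterns within a constant factor. The exponent is a step function of $p$, with jumps at $1/2,1/3,\dots$.

### B. Plants with Few Actuators

If $m$ is much smaller than $n$, a dense gain may already have fewer than $n^2/k$ entries. It is still possible to remove any fixed proportion of its $mn$ links.

**Corollary 2:** For every $p\in(0,1)$ and $\gamma\ge1$ there are $n_0$ and $C_{p,\gamma}$ such that every plant with $n\ge n_0$ and $\Gamma^*\le\gamma$ has a gain with $\mathrm{nnz}(K)\le pmn$ and $\Gamma(K)\le C_{p,\gamma}$.

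*Proof:* Let $d=\lfloor pn/4\rfloor$, so that $n/d\le5/p$ for large $n$. Put $b=\sqrt\gamma\,(3+\sqrt{5/p})$, and choose an integer $\ell=\ell(p,\gamma)\ge1$ with
$$2b\gamma^{3/2}\big(1-\tfrac1{2\gamma}\big)^\ell\le\tfrac12.$$
If $m\ell>d$, then $m\ge pn/(5\ell)$, and Theorem 1 with $k=\lceil5\ell/p^2\rceil$ gives the result.

Otherwise let $F=A+BK^*$. Apply Lemma 2 to the span of the columns of $B,FB,\dots,F^{\ell-1}B$, which has dimension at most $d$. The gain $K=K^*\Phi^T$ has at most $pn$ nonzero columns. The difference $\Delta=K-K^*$ satisfies $\|\Delta\|\le b$ and $\Delta F^tB=0$ for $t<\ell$. By (3), $\sum_t\|\Delta F^tB\|\le1/2$.

Write the closed loop as $x_{t+1}=Fx_t+Bz_t$ with $z_t=\Delta x_t$. The small gain inequality gives $\|z\|_{\ell_2}\le2b\sqrt\gamma\,|x_0|$. A second use of (3) bounds $x$ and $u$ in $\ell_2$ by $|x_0|$ times a constant depending only on $p$ and $\gamma$. ∎

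### C. Disturbances and Model Errors

If $\Gamma(K)\le\gamma'$, summing the impulse response with (3) shows that the $\mathcal H_\infty$ norm from $\omega$ to $(x,u)$ is at most $2(\gamma')^{3/2}$. The same inequality shows that stability survives every error in $A$ of norm less than $\frac12(\gamma')^{-3/2}$. All our upper bounds therefore give robustness guarantees that are independent of $n$.

## V. ALGORITHMS AND COMPUTATION

The construction in Theorem 1 consists of four steps.

1. Solve the unconstrained Riccati equation and set $\gamma=\Gamma^*$.
2. Compute $G$ from a singular value decomposition of $B$ and Lemma 2.
3. Draw $W$ and form $Z$. Repeat until the three conditions at the end of Step 2 hold.
4. Apply Lemma 2 to the large eigenvalues' eigenspace of $Z$, form $S$, and solve (4).

The expected number of draws is at most two, and Lemma 2 is implemented by a deterministic polynomial-time algorithm. By Lemma 1, program (4) can be solved through a second Riccati equation. No search over patterns and no sparse stabilizing initial gain are required. Theorem 2 needs only $\|A\|$ and one Riccati equation. We have not optimized the constants, and those in Theorem 1 are far too large for direct numerical use.

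## VI. AN EXAMPLE

Let $A=2I$, and let $B$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Then $\Gamma^*=2+\sqrt5$ and $K^*=-\varphi B^T$, where $\varphi=(1+\sqrt5)/2$.

Actuator selection fails on this plant, since removing any actuator leaves an uncontrollable eigenvalue at $2$. Truncation also fails. If $K$ keeps at most half of the entries of $K^*$, then
$$\operatorname{tr}(A+BK)\ge(2-\varphi/2)n>n,$$
so the closed loop is unstable.

By Theorem 1, for every fixed $k$ and all large $n$, this plant nevertheless has a stabilizing gain with at most $n^2/k$ links and cost $e^{O(k\log k)}$.

## VII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

Every sufficiently large normalized plant with bounded $\Gamma^*$ can be controlled with any fixed fraction of the links, at a cost independent of its dimension. In the worst case, the cost is exponential in the reciprocal of that fraction. For randomly perturbed plants with $B=I$, the exponent is known exactly away from its jump points, and a convex program attains it.

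### B. Future Work

- The size condition $n\ge(k\gamma)^{Ck}$ comes from the comparison with Gaussian links. Theorem 2 suggests that it may be removable at the price of $O(n)$ more links.
- For fixed $\gamma$, there is a gap between the lower bound $e^{ck}$ and the upper bound $e^{Ck\log k}$.
- Our designs let a few actuators read the whole state. Bounding the number of links at every actuator is a further problem.
- The lower bounds do not cover time-varying or dynamic controllers.
- We do not know whether an entrywise $\ell_1$ penalty attains the same tradeoff.

## VIII. APPENDIX

The first lemma is a known subset selection bound [AB13].

**Lemma 2:** Let $d\ge1$ and let $V\subseteq\mathbf R^N$ have dimension at most $d$. There is $\Phi\in\mathbf R^{N\times N}$ with at most $4d$ nonzero rows such that $\Pi_V\Phi=\Pi_V$ and $\|\Phi\|\le2+\sqrt{N/d}$.

*Proof:* If $4d\ge N$, take $\Phi=I$. Otherwise enlarge $V$ to dimension $d$, and let $X\in\mathbf R^{d\times N}$ have an orthonormal basis of $V$ as its rows. Its columns satisfy $\sum_ix_ix_i^T=I$.

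We use the dual set theorem of [BDM14], which builds on [BSS12], with the standard basis as the second set. It states that for $d<q\le N$ one can compute, in deterministic polynomial time, weights $0\le c_i\le(1+\sqrt{N/q})^2$, at most $q$ of them nonzero, with
$$\sum_ic_ix_ix_i^T\succeq\big(1-\sqrt{d/q}\big)^2I.$$
Take $q=4d$ and let $X_S$ consist of the selected columns. It has full row rank, and $\|X_S^\dagger\|\le2+\sqrt{N/d}$. Let $\Phi$ equal $X_S^\dagger X$ on the selected rows and zero elsewhere. Then $X\Phi=X$. ∎

**Lemma 3:** In the setting of the proof of Theorem 1, with $C$ sufficiently large, $\mathbb E\Psi(W)\le8r$.

*Proof:* Note that $0\le\Psi\le n$ always. If $\sigma_{4r}(B)<a^{-5}$, then $Z=B^TB$ and $\Psi\le4r+n/a^2\le5r$. So assume the second case of Step 1.

*Gaussian links.* First let $W$ have independent $\mathcal N(0,1/n)$ entries. We run the block Arnoldi process for $F=A+BW$. Write $G=V_1H_0$, where $V_1$ has orthonormal columns and $\|H_0^{-1}\|\le a^5$. Given $V_1,\dots,V_j$, let $\Pi_j$ project onto their span. Stop if $\sigma_{4r}((I-\Pi_j)B)<a^{-5}$. Otherwise form the QR factorization
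$$(I-\Pi_j)FV_j=V_{j+1}H_j.$$

The block $V_j$ is determined by $WV_1,\dots,WV_{j-1}$ and is orthogonal to the earlier blocks. Conditionally on these products, $WV_j$ therefore has independent $\mathcal N(0,1/n)$ entries. If the process has not stopped, then for a fixed unit vector $z$ the vector $(I-\Pi_j)FV_jz$ is conditionally Gaussian. Its covariance has at least $4r$ eigenvalues that are at least $a^{-10}/n$. In particular $H_j$ is almost surely invertible, and the process stops at some $j\le n/r\le L$.

A ball of radius $R$ in $\mathbf R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. With $h=a^{-9}$, bounding the density gives the conditional estimate
$$\mathbb P\big(|(I-\Pi_j)FV_jz|\le2h\big)\le\Big(\frac{e\,n\,a^{10}h^2}r\Big)^{2r}\le(e\,a^{12}h^2)^{2r}.$$
Take an $h/a$-net of the unit sphere of $\mathbf R^r$, of size at most $(3a/h)^r$. It follows that
$$\mathbb P\big(\sigma_r(H_j)<h,\ \|F\|\le a\big)\le(3e^2a^{25}h^3)^r\le e^{-r}.$$
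Bound (6) also holds for Gaussian entries. So, outside an event of probability $Le^{-r}+e^{-n}$, we have $\|F\|\le a$ and $\|H_j^{-1}\|\le a^9$ at every step.

Suppose these bounds hold. The recursion
$$V_{j+1}=(FV_j-\Pi_jFV_j)H_j^{-1}$$
gives $[V_1,\dots,V_j]=[G,\dots,F^{j-1}G]\,Y_j$, where $\|Y_1\|\le a^5$ and
$$\|Y_{j+1}\|\le\big(1+(1+a)a^9\big)\|Y_j\|\le a^{11}\|Y_j\|.$$
At the stopping index, therefore, $\Pi_j\preceq a^{22L}\mathcal C\mathcal C^T$. By the choice of $\mu$,
$$Z\preceq B^T(I-\Pi_j)B+a^{-10}I.$$
All but $4r$ eigenvalues of $Z$ are thus at most $2a^{-10}$, and $\Psi\le4r+2n/a^2\le6r$. Including the exceptional event, the Gaussian expectation of $\Psi$ is at most $7r$.

*Sparse links.* We use Lindeberg's replacement method, as in [Cha06]. From (7),
$$\Psi=\operatorname{tr}(B^TM^{-1}B),\qquad M=\tau^2(I+\mu\,\mathcal C\mathcal C^T)+BB^T\succeq\tau^2I.$$
The derivative of $F$ with respect to one entry of $W$ is constant, with rank and norm at most one. Each of the first three derivatives of $\mathcal C\mathcal C^T$ is a sum of at most $L(2L)^3$ products containing such a factor. Its nuclear norm is at most $L(2L)^3a^2(1+\|F\|)^{2L}$. Differentiating $M^{-1}$ three times gives
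$$\Big|\frac{\partial^3\Psi}{\partial W_{ij}^3}\Big|\le\Lambda^{O(k)}(1+\|F\|)^{6L}, \tag{9}$$
with no factor depending on $n$.

Replace the Gaussian entries by sparse ones, one at a time, and expand $\Psi$ to second order about zero in the current entry. The two distributions have the same first two moments, so only the remainders differ in expectation.

Bound (6) holds for any matrix whose independent entries are sparse, Gaussian or zero, since all three types satisfy $\mathbb Ee^{\lambda\xi}\le e^{2k\lambda^2/n}$. As $12L\le n$, the moment of order $12L$ of the norm of such a matrix is $\Lambda^{O(k)}$. A single entry also satisfies $\mathbb E|\xi|^6=O(k^3/n^3)$. By (9) and Cauchy–Schwarz, each expected remainder is at most $\Lambda^{O(k)}n^{-3/2}$ in absolute value.

There are at most $n^2$ replacements. The expectation of $\Psi$ therefore changes by at most $\Lambda^{O(k)}\sqrt n$, which is at most $r$ when $n\ge\Lambda^{Ck}$. ∎

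**Lemma 4:** Let $X\in\mathbf R^N$ have independent Gaussian coordinates with arbitrary means and variance $\sigma^2$. Let $f:\mathbf R^d\to\mathbf R^N$ be polynomial of degree at most $D\ge1$, with $1\le d\le N$. For every integer $Q\ge2$,
$$\mathbb P\big(\exists z:\ |X-f(z)|\le\sigma\sqrt N/Q\big)\le(1000D)^NQ^{d-N}.$$

*Proof:* Cut each coordinate axis into $Q$ intervals of equal probability. This gives $Q^N$ equally likely cells.

The cell containing $f(z)$ is determined by the signs of $N(Q-1)$ polynomials in $z$. Warren's theorem [War68], in the form given in [Alo95], states that $M\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(8eDM/d)^d$ sign vectors in $\{-,0,+\}^M$. Since $(N/d)^d\le e^N$, the image of $f$ meets at most $(8e^2D)^NQ^d$ cells.

Each coordinate's distribution function is $1/\sigma$-Lipschitz. If $|X-f(z)|\le\sigma\sqrt N/Q$, the index vectors of the two cells therefore differ by at most $2N$ in $\ell_1$ norm. There are at most $2^N\binom{3N}N\le16^N$ such integer differences. The result follows because $128e^2<1000$. ∎

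**Lemma 5:** Let $g>1$ and let $c_g$ be as in Theorem 4. For $n\ge n_0(g)$ and every deterministic $M\in\mathbf R^{n\times n}$,
$$\mathbb P\big(\rho(M+g\Xi)\le1\big)\le e^{-c_gn^2}.$$

*Proof:* Run the Arnoldi process for $F=M+g\Xi$ from $v_1=e_1$. Almost surely it produces an orthonormal basis in which $F$ is an upper Hessenberg matrix $H$, with positive subdiagonal entries $h_1,\dots,h_{n-1}$.

The basis and rows $2,\dots,n$ of $H$ depend only on rows $2,\dots,n$ of $F$. Conditionally on those rows, the entries $H_{1j}$ are independent Gaussians of variance $g^2/n$. A closed walk that uses $H_{1i}$ needs at least $i-1$ subdiagonal steps. Hence, conditionally,
$$\operatorname{tr}F^j=j\,h_1\cdots h_{j-1}H_{1j}+\big(\text{a function of }H_{11},\dots,H_{1,j-1}\big).$$

If $\rho(F)\le1$, then $|\operatorname{tr}F^j|\le n$ for all $j$. Put $\ell=\lfloor(1-1/g)n\rfloor-1$. Integrating over $H_{1\ell},\dots,H_{11}$ in this order gives
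$$\mathbb P(\rho(F)\le1)\le n^{3\ell/2}\;\mathbb E\prod_{j=1}^{\ell-1}h_j^{-(\ell-j)}.$$

Given the earlier Arnoldi steps, $h_j$ is the norm of a shifted Gaussian vector in dimension $n-j$ with covariance $(g^2/n)I$. A shift cannot increase the probability of a centered ball, so it cannot increase negative moments of the norm.

For a standard Gaussian vector $\zeta\in\mathbf R^d$ and even $q<d$, we have $\mathbb E|\zeta|^{-q}=[(d-2)(d-4)\cdots(d-q)]^{-1}$. Hölder's inequality then gives $\mathbb E|\zeta|^{-q}\le(d-q-1)^{-q/2}$ for all integers $1\le q<d-1$.

With $d=n-j$ and $q=\ell-j$, we have $d-q-1\ge n/g$. The conditional expectation of $h_j^{-(\ell-j)}$ is therefore at most $g^{-(\ell-j)/2}$. Consequently
$$\mathbb P(\rho(F)\le1)\le n^{3n/2}g^{-\ell(\ell-1)/4},$$
which is at most $e^{-c_gn^2}$ for large $n$. ∎
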